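\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eqtri}{\triangleq}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bc}{\bm{c}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\funcabs}[1]{\lVert#1\rVert}

\title{The Number of Slepian-Wolf Codes Needed for the Optimal Error
Exponent in Lossless Complementary Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
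\maketitle

\begin{abstract}
In lossless complementary delivery, one encoder serves two decoders, each
of which knows one of two correlated sources and wants the other.
Kuzuoka, Kimura and Uyematsu showed that the sum of two linear
Slepian-Wolf codewords attains the optimal error exponent up to a critical
rate. This paper studies how far their construction can be taken when the
encoder may choose among $K$ Slepian-Wolf codes for each source. For
general codes, it is shown that $K=2$ attains the optimal exponent at every
rate, universally over discrete memoryless sources, whereas $K=1$ does
not. For linear codes, no fixed $K$ is enough. For every strictly positive
source over a field of size $q$ whose two conditional entropies are less
than $\log q$, optimality at rate $\log q-\varepsilon$, with $\varepsilon$
small, sets in when $K^K$ is of order $\varepsilon^{-1/2}$. This determines
the least number of linear codes to within one. For the binary triangular
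source the exact range of optimality is found for every $K$. It ends at
$4/5$, $16/17$ and $128/129$ bits for one, two and three linear codes.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{lepian} and Wolf \cite{SW} showed that a source can be
compressed to its conditional entropy even when only the decoder sees the
side information. Later work extended their theorem to networks in which
an encoder observes several sources and serves several decoders
\cite{CK80,WWW}.

One of the simplest such networks is \emph{complementary delivery}. The
encoder observes $(X^n,Y^n)$ and broadcasts one message. Decoder 1 knows
$Y^n$ and reproduces $X^n$, while decoder 2 knows $X^n$ and reproduces
$Y^n$. The optimal rate is $\max\{H(X|Y),H(Y|X)\}$ \cite{CK80,WWW}; see
\cite{RaviDey} for the zero-error version. Kimura, Uyematsu and Kuzuoka
\cite{KUK07} found the optimal error exponent and attained it by graph
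coloring. Kuzuoka, Kimura and Uyematsu \cite{KKU08} then gave a much
simpler code: compress each source by a Slepian-Wolf code and broadcast the
sum of the two codewords. With the linear codes of Csisz\'ar
\cite{Csiszar82}, this sum is universal and has the optimal exponent up to
a critical rate. At higher rates their bounds do not meet the optimum.

In this paper, we ask how much must be added to the sum construction to
close this gap. The encoder knows both sources, so it can test whether a
Slepian-Wolf code will succeed. We give it $K$ codes for each source. It
picks a successful code for each, and sends the two indices together with
the sum of the two codewords. The scheme of \cite{KKU08} is the case $K=1$.

First, we show that two codes per source always suffice. Any complementary
delivery code with $M$ messages can be replaced by a code of this form
with $K=2$ and $12M$ messages, without losing any correctly decoded pair
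of sequences. Thus two jointly computed bits give the optimal exponent at
all rates, universally.

Next, we show that linear codes behave differently. Consider a strictly
positive source over a field of size $q$ with both conditional entropies
less than $\log q$. At rate $\log q-\varepsilon$, the least number of
linear codes per source that gives the optimal exponent is
\[
 \left(\frac12+o(1)\right)
 \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}
 \qquad(\varepsilon\to0).
\]
We determine it to within one. The lower bound allows arbitrary decoders
designed for the source, and the upper bound uses codes that do not depend
on the source. By comparison, the usual random coding estimate calls for
about $\varepsilon^{-1/2}$ codes. Finally, for the binary triangular
source we find the exact range of optimality of $K$ linear codes for every
$K$. For this source the range proved in \cite{KKU08} for $K=1$ cannot be
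enlarged, even by nonlinear codes. Our direct results are existence
theorems, and we make no claim about computational complexity.

The closest earlier converse results come from channel coding. For a
binary symmetric source, a linear Slepian-Wolf code amounts to a linear
code for the binary symmetric channel, so the bounds of \cite{SGB,BM}
already show that a single linear code is suboptimal at high rates. List
decoding \cite{SGB,Gallager,Blinovsky} corresponds to $K$ codes that share
one encoder. With different encoders, the $K$ decoders can divide the
candidate sequences among themselves by a matching, as in the cuckoo
hashing of Pagh and Rodler \cite{PR}. This effect is behind both the
sufficiency of two codes and the appearance of $K^K$. We are not aware of
earlier results on the number of codes needed in this setting.

Section \ref{sec:pre} fixes notation. Section \ref{sec:general} treats
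general Slepian-Wolf codes, and Section \ref{sec:linear} treats linear
ones. Section \ref{sec:conclusion} lists some open questions. The theorems
on linear codes are proved in the Appendix.

\section{Preliminary}\label{sec:pre}
Alphabets are finite, and $\log$ and $\exp$ are to the base $e$. The field
with $q$ elements is $\F_q$. Boldface letters denote vectors. The source
$(X^n,Y^n)$ consists of $n$ independent copies of a pair $(X,Y)$ with
distribution $P$ on $\cX\times\cY$. It is \emph{strictly positive} if
$P(a,b)>0$ for all $(a,b)$. For a distribution $Q$ on $\cX\times\cY$, we
write $Q_Y$ for its second marginal, $H_Q(X|Y)$ and $H_Q(Y|X)$ for its
conditional entropies, and $D(Q\Vert P)$ for its divergence from $P$. The
divergence between Bernoulli distributions with parameters $s$ and $t$ is
$d(s\Vert t)$.

The joint type of $(\x,\y)$ is $Q_{\x\y}$, and its conditional entropies
are $H(\x|\y)$ and $H(\y|\x)$. Put $T_n\eqtri(n+1)^{\abs{\cX}\abs{\cY}}$.
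We use three standard facts \cite{CK}. There are at most $T_n$ joint
types. The pairs of joint type $Q$ are equiprobable and have total
probability at most $\exp\{-nD(Q\Vert P)\}$. Finally, for every $\y$ and
$h$,
\begin{equation}
 \abs{\{\x:H(\x|\y)\leq h\}}\leq T_n e^{nh}.
\label{eq:count}
\end{equation}

\section{Complementary delivery by general Slepian-Wolf codes}
\label{sec:general}
\subsection{Previous results}
We begin with the problem and its optimal error exponent.

\begin{definition}
A \emph{complementary delivery code} of block length $n$ consists of an
encoder $f_n\colon\cX^n\times\cY^n\to\cM_n$ and decoders
$\phi_n^{(1)}\colon\cM_n\times\cY^n\to\cX^n$ and
$\phi_n^{(2)}\colon\cM_n\times\cX^n\to\cY^n$. We write
$\funcabs{f_n}\eqtri\abs{\cM_n}$ and
\begin{align*}
 p_n\eqtri{}&\Pr\{X^n\neq\phi_n^{(1)}(f_n(X^n,Y^n),Y^n)\}\\
 &+\Pr\{Y^n\neq\phi_n^{(2)}(f_n(X^n,Y^n),X^n)\}.
\end{align*}
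A sequence of codes \emph{has rate $R$} if
$\limsup_n(1/n)\log\funcabs{f_n}\leq R$.
\end{definition}

\begin{definition}
With $\inf\emptyset=\infty$, let
\[
 E^*(R)\eqtri\inf\bigl\{D(Q\Vert P):\max\{H_Q(X|Y),H_Q(Y|X)\}>R\bigr\}.
\]
A sequence of codes is \emph{optimal at rate $R$} for $P$ if it has rate
$R$ and $\liminf_n-(1/n)\log p_n\geq E^*(R)$.
\end{definition}

The terminology is justified by the following asymptotic form of the
results of \cite{KUK07}.

\begin{theorem}[\cite{KUK07}]
Let $R>0$. Every sequence of codes of rate $R$ satisfies
$\limsup_n-(1/n)\log p_n\leq E^*(R)$. There is a sequence that is optimal
at rate $R$ for every $P$.
\end{theorem}

\subsection{Universal coding based on two Slepian-Wolf codes per source}
Let $\cZ$ be a finite abelian group. A Slepian-Wolf code for $X$ is a pair
of maps $g\colon\cX^n\to\cZ$ and $\psi\colon\cZ\times\cY^n\to\cX^n$. It
\emph{succeeds} on $(\x,\y)$ if $\psi(g(\x),\y)=\x$. Codes for $Y$ are
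defined by exchanging the two sources.

\begin{definition}
A \emph{$K$-choice sum code} is given by Slepian-Wolf codes
$(g_k^{(1)},\psi_k^{(1)})$ for $X$ and $(g_k^{(2)},\psi_k^{(2)})$ for $Y$,
$1\leq k\leq K$, over a common group $\cZ$. Let $k_i$ be the least $k$
such that $(g_k^{(i)},\psi_k^{(i)})$ succeeds on $(\x,\y)$, or $1$ if
there is none. The encoder sends
\[
 f_n(\x,\y)\eqtri
 \bigl(k_1,k_2,\,g_{k_1}^{(1)}(\x)+g_{k_2}^{(2)}(\y)\bigr).
\]
Decoder 1 subtracts $g_{k_2}^{(2)}(\y)$ and applies $\psi_{k_1}^{(1)}$.
Decoder 2 acts symmetrically. The code is \emph{linear} if
$\cX=\cY=\F_q$, $\cZ=\F_q^l$ for some $l$, and all the maps $g_k^{(i)}$
are linear. The maps $\psi_k^{(i)}$ are always arbitrary.
\end{definition}

Such a code has $\funcabs{f_n}=K^2\abs{\cZ}$, and decoder $i$ errs exactly
when all $K$ of its Slepian-Wolf codes fail. Codes with the same encoder
and different decoders are counted separately. In a sequence of codes, $K$
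does not depend on $n$.

The next lemma describes what the best decoders can do.

\begin{lemma}\label{lem:hall}
Fix $g_1,\dots,g_K\colon\cX^n\to\cZ$ and a set $S_{\y}\subset\cX^n$ for
each $\y$. There are decoders $\psi_1,\dots,\psi_K$ such that some
$(g_k,\psi_k)$ succeeds on $(\x,\y)$ whenever $\x\in S_{\y}$, if and only
if
\begin{equation}
 \sum_{k=1}^K\abs{g_k(S)}\geq\abs{S}
\label{eq:hall}
\end{equation}
for every $\y$ and every $S\subset S_{\y}$.
\end{lemma}

\begin{IEEEproof}
Fix $\y$, and join each $\x\in S_{\y}$ to the $K$ cells $(k,g_k(\x))$.
Choosing the decoders means choosing one output for each cell. So suitable
decoders exist if and only if $S_{\y}$ can be matched into the cells. By
Hall's marriage theorem, this is equivalent to \eqref{eq:hall}.
\end{IEEEproof}

\begin{theorem}\label{the:two}
\begin{enumerate}
\item For every complementary delivery code with $M$ messages, there is a
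$2$-choice sum code with $12M$ messages that is correct at both decoders
on every pair $(\x,\y)$ on which the given code is correct at both
decoders.
\item For every $R>0$, there is a sequence of $2$-choice sum codes of rate
$R$ such that, for every $P$ and $n$,
\[
 p_n\leq2T_n\exp\{-nE^*(R)\}.
\]
In particular, it is optimal at rate $R$ for every $P$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\cC\subset\cX^n\times\cY^n$ be a set in which each $\x$ and each $\y$
occurs in at most $M$ pairs. We construct a $2$-choice sum code with
$\abs{\cZ}=3M$ that is correct on $\cC$. Part 1 follows by taking for
$\cC$ the pairs on which the given code is correct. Part 2 follows from
the facts in Section \ref{sec:pre} by taking
$\cC=\{(\x,\y):H(\x|\y)\leq R,\ H(\y|\x)\leq R\}$ and
$M=\lceil T_ne^{nR}\rceil$.

By symmetry it is enough to construct the two codes for $X$. Put
$S_{\y}=\{\x:(\x,\y)\in\cC\}$, and draw all the values $g_1(\x)$ and
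$g_2(\x)$ independently and uniformly from $\cZ$. For each $\y$, form a
bipartite multigraph with one edge from $(1,g_1(\x))$ to $(2,g_2(\x))$ for
every $\x\in S_{\y}$. If all these graphs are forests, then
\eqref{eq:hall} holds, because a nonempty set of edges in a forest has
more endpoints than edges.

A cycle of length $2s$, $s\geq1$, consists of distinct
$\x_1,\dots,\x_{2s}$ in a common set $S_{\y}$ with
\[
 g_1(\x_1)=g_1(\x_2),\quad g_2(\x_2)=g_2(\x_3),\quad\dots,\quad
 g_2(\x_{2s})=g_2(\x_1).
\]
Regard each such system of equations as one bad event. Its probability is
$(3M)^{-2s}$. After a rotation and possibly a reversal, a system involving
a given $\x$ can be written with $\x_1=\x$. There are at most $M$ choices
of $\y$ and then at most $M^{2s-1}$ choices of the other sequences. So at
most $M^{2s}$ bad events of length $2s$ involve $\x$.

We use the Lov\'asz local lemma \cite{AS}. It states that finitely many
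events $A$ determined by independent variables can all be avoided if there
are $z_A\in[0,1)$ with $\Pr(A)\leq z_A\prod_{A'}(1-z_{A'})$, where $A'$
runs over the other events sharing a variable with $A$. Take
$z_A=(4/(9M))^{2s}$ for events of length $2s$. The weights of the events
involving a given $\x$ sum to at most $\sum_{s\geq1}(4/9)^{2s}=16/65$.
Hence
\[
 z_A\prod_{A'}(1-z_{A'})
 \geq\left(\frac{4}{9M}\cdot\frac{49}{65}\right)^{2s}
 =\left(\frac{196}{585M}\right)^{2s}>(3M)^{-2s}.
\]
So some choice of $g_1,g_2$ creates no cycle, and Lemma \ref{lem:hall}
supplies the decoders.
\end{IEEEproof}

\begin{remark}
The graph in the proof is the one used in cuckoo hashing \cite{PR}, and
the exclusion of cycles of all lengths by the local lemma follows the
method used for acyclic colorings \cite{AMR}. Here one pair of hash
functions must serve all the sets $S_{\y}$ at once. This is possible
because the presence of the second decoder bounds the number of sets that
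contain a given $\x$. Two-sided bounds of this kind were exploited by
Orlitsky \cite{Orlitsky} in interactive communication. Theorem
\ref{the:triangle} below shows that the number two cannot be lowered.
\end{remark}

\section{Complementary delivery by linear Slepian-Wolf codes}
\label{sec:linear}
\subsection{Previous results}
From now on $\cX=\cY=\F_q$. For $0\leq R\leq\log q$, let
\[
 E^{(1)}(R)\eqtri\min_{Q:H_Q(X|Y)\geq R}D(Q\Vert P),\qquad
 E^{(2)}(R)\eqtri\min_{Q:H_Q(Y|X)\geq R}D(Q\Vert P).
\]
These functions are nondecreasing, and they are convex because conditional
entropy is concave in $Q$. If $P$ is strictly positive and $R<\log q$,
mixing $Q$ with a little of the uniform distribution shows that
\begin{equation}
 E^*(R)=\min\{E^{(1)}(R),E^{(2)}(R)\}.
\label{eq:min}
\end{equation}
The critical rate $R_{cr}^{(i)}$ is the largest rate at which $E^{(i)}$
touches its supporting line of slope one.

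\begin{theorem}[\cite{KKU08}]\label{the:KKU}
For $0<R<\log q$ there is a sequence of linear $1$-choice sum codes that
is optimal at rate $R$ for every $P$ with
\[
 \max\{H(X|Y),H(Y|X)\}\leq R\leq\min_{i=1,2}R_{cr}^{(i)}
\]
for which \eqref{eq:min} holds.
\end{theorem}

\subsection{The number of linear codes needed}
With $K$ independent random linear codes, each decoded on its own, the
failure probabilities for a given pair of sequences multiply. This gives
optimality as long as the slopes of $E^{(1)}$ and $E^{(2)}$ are at most
$K$, just as random coding does for lists of size $K$ \cite{Gallager}. For
the sources considered below, the slopes at $\log q-\varepsilon$ are of
order $\varepsilon^{-1/2}$. The next theorem shows that the quantity to
compare with the slope is not $K$ but $K^K$.

\begin{theorem}\label{the:linear}
Let $P$ be strictly positive with $\max\{H(X|Y),H(Y|X)\}<\log q$. There
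are positive constants $c$, $C$ and $\varepsilon_0$, depending only on
$P$, such that the following holds for every $K\geq1$ and every
$R=\log q-\varepsilon$ with $0<\varepsilon\leq\varepsilon_0$.
\begin{enumerate}
\item If $K^K\sqrt{\varepsilon}\geq C$, then some sequence of linear
$K$-choice sum codes is optimal at rate $R$. The sequence can be chosen to
depend only on $q$, $K$ and $R$.
\item If $K^K\sqrt{\varepsilon}\leq c$, then no sequence of linear
$K$-choice sum codes is optimal at rate $R$, even if it is designed for
$P$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:linear}.

\begin{corollary}\label{cor}
For such a source, let $K(\varepsilon)$ be the least $K$ for which linear
$K$-choice sum codes can be optimal at rate $\log q-\varepsilon$. Let
$K_0(\varepsilon)$ be the least positive integer $K$ with
$K^{2K}\geq1/\varepsilon$. Then
$\abs{K(\varepsilon)-K_0(\varepsilon)}\leq1$ for all sufficiently small
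$\varepsilon$. In particular,
\[
 K(\varepsilon)=\left(\frac12+o(1)\right)
 \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.
\]
\end{corollary}

\begin{IEEEproof}
The ratio $(K+1)^{K+1}/K^K$ tends to infinity. So, for small
$\varepsilon$, part 1 of Theorem \ref{the:linear} applies to
$K_0(\varepsilon)+1$, and part 2 applies to every
$K\leq K_0(\varepsilon)-2$.
\end{IEEEproof}

\begin{remark}
The number $K^K$ has a geometric meaning. When the kernels of the $K$
encoders form a direct sum, the encoders act on each coset of that sum as
the $K$ projections that delete one coordinate. The Loomis-Whitney
inequality then shows that every set of at most $K^K$ points satisfies
\eqref{eq:hall}. A grid of side $K+1$, which has fewer than $eK^K$ points,
violates it. Linearity forces such grids to exist, whereas the codes of
Theorem \ref{the:two} avoid even cycles inside the sets $S_{\y}$.
\end{remark}

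\begin{remark}
The lower bound covers all piecewise linear encoders. Suppose the message
is $(k,A_k\x+B_k\y)$, where $A_k$ and $B_k$ are $l\times n$ matrices,
$k\in\{1,\dots,N\}$ is any function of $(\x,\y)$, and the decoders are
arbitrary. Fixing $k$ yields a linear Slepian-Wolf code for each source,
so some linear $N$-choice sum code has the same asymptotic rate and no
larger error probability. Conversely, a linear $K$-choice sum code has
this form with $N=K^2$. For the sources of Corollary \ref{cor}, the
shortest header $k$ that permits optimality therefore has
$\Theta(\log\log(1/\varepsilon))$ bits.
\end{remark}

\subsection{Binary triangular case}
For one source, which is not strictly positive, the threshold can be found
exactly. Let $q=2$ and
\begin{equation}
 P(0,1)=P(1,0)=P(1,1)=\tfrac13,\qquad P(0,0)=0.
\label{eq:triangle}
\end{equation}
Both conditional entropies equal $2/3$ bit, and both critical rates equal
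$4/5$ bit. Define
\[
 \kappa(K)\eqtri\min\left\{\sum_{k=1}^Kd_k:\
 d_k\in\{0,1,2,\dots\},\ \sum_{k=1}^K2^{-d_k}<1\right\}.
\]
With $j=\lfloor\log_2K\rfloor$, we have
\[
 \kappa(K)=Kj+2(K-2^j)+1.
\]
Indeed, under the weak inequality $\sum_k2^{-d_k}\leq1$ the minimum is
$Kj+2(K-2^j)$, the total length of a Huffman code for $K$ equiprobable
symbols. Raising one entry makes the inequality strict. Lowering the
largest entry of a strict solution by one preserves the weak inequality.

\begin{theorem}\label{the:triangle}
Let $P$ be given by \eqref{eq:triangle}, and let $R=\tau\log2$ with
$2/3<\tau<1$. Some sequence of linear $K$-choice sum codes is optimal at
rate $R$ if and only if
\begin{equation}
 \tau\leq1-\frac{1}{2^{\kappa(K)+1}+1}.
\label{eq:threshold}
\end{equation}
For $K=1$, the same statement holds without the restriction to linear
codes.
\end{theorem}

The proof is in Appendix \ref{app:triangle}. For $K=1,2,3,4$, the right
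side of \eqref{eq:threshold} is
\[
 \frac45,\qquad\frac{16}{17},\qquad\frac{128}{129},\qquad
 \frac{1024}{1025}.
\]
Thus the range in Theorem \ref{the:KKU} is exact for this source, whatever
Slepian-Wolf codes are summed. A second linear code extends it to $16/17$
bit, while two nonlinear codes cover all rates.

\section{Conclusion}\label{sec:conclusion}
We studied how many Slepian-Wolf codes per source the sum construction
needs in order to reach the optimal error exponent. Two general codes
always suffice, and one does not. The number of linear codes needed is
unbounded. We determined it to within one at rates near $\log q$ for
strictly positive sources with conditional entropies below $\log q$, and
exactly for the binary triangular source.

We do not know whether the codes of Theorem \ref{the:two} can be made
computationally efficient, or whether a single selection bit shared by the
two sources is enough. The same questions can be asked for the generalized
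networks of \cite{KUKW}.

\appendix[Proofs of Theorems]

\subsection{Proof of Theorem \ref{the:linear}}\label{app:linear}
We work with decoder 1 and write $E=E^{(1)}$. Decoder 2 is treated in the
same way, with its own constants. We take $\varepsilon_0\leq1/2$, so that
$0<R<\log q$. Define
\begin{align*}
 \lambda(b)&\eqtri\frac1q\sum_a\log P(a,b),&
 \ell(a,b)&\eqtri\log P(a,b)-\lambda(b),\\
 E_\infty&\eqtri-\log\Bigl(q\sum_be^{\lambda(b)}\Bigr),&
 \bar Q(a,b)&\eqtri e^{\lambda(b)+E_\infty}.
\end{align*}
Then $\bar Q$ is a distribution under which the first letter is uniform
and independent of the second. Moreover,
\begin{equation}
 P(a,b)=\bar Q(a,b)\,e^{\ell(a,b)-E_\infty},\qquad\sum_a\ell(a,b)=0.
\label{eq:tilt}
\end{equation}
Put
\[
 B\eqtri\max_{a,b}\abs{\ell(a,b)},\quad
 \sigma^2\eqtri\sum_{a,b}\bar Q(a,b)\ell(a,b)^2,\quad
 \theta\eqtri\frac{1}{2\max\{1,B\}},\quad
 c_0\eqtri\frac{\theta\sigma^2}{2}.
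\]
Since $H(X|Y)<\log q$, the function $\ell$ is not identically zero, and
these constants are positive. For a distribution $Q$, let
\[
 \delta(Q)\eqtri\log q-H_Q(X|Y),\qquad
 \eta(Q)\eqtri\max_{a,b}\{Q(a,b)-Q_Y(b)/q\}.
\]
Thus $\delta(Q)$ is the divergence of $Q$ from the distribution
$(a,b)\mapsto Q_Y(b)/q$.

We need three lemmas. The first collects the estimates on the exponent.

\begin{lemma}\label{lem:estimates}
\begin{enumerate}
\item $E(R)\geq E_\infty-B\sqrt{2\varepsilon}$.
\item There is $\rho$ with $0\leq\rho\leq B\sqrt{2/\varepsilon}$ such that
\begin{align}
 D(Q\Vert P)+\rho(\delta(Q)-\varepsilon)&\geq E(R)\quad\text{for all }Q,
\label{eq:support}\\
 E(R)+\rho\varepsilon&\leq E_\infty-\frac{c_0}{1+\rho}.
\label{eq:slack}
\end{align}
\item There is $\Lambda>0$, depending only on $P$, such that
$\Lambda\eta(Q')\geq E_\infty-D(Q\Vert P)$ whenever $Q'_Y=Q_Y$ and
$\delta(Q')\geq\delta(Q)$.
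\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:tilt} and Pinsker's inequality,
\begin{align}
 D(Q\Vert P)
 &=E_\infty+\delta(Q)+D(Q_Y\Vert\bar Q_Y)-\sum_{a,b}Q(a,b)\ell(a,b)
\label{eq:identity}\\
 &\geq E_\infty+D(Q_Y\Vert\bar Q_Y)-B\sqrt{2\delta(Q)}.
\label{eq:pinsker}
\end{align}
This gives part 1.

For part 2, let $\rho\geq0$ be the slope of a supporting line of $E$ at
$R$. Then
$D(Q\Vert P)\geq E(H_Q(X|Y))\geq E(R)+\rho(\varepsilon-\delta(Q))$, which
is \eqref{eq:support}. Apply it to $Q=\bar Q\cdot(1+s\ell)$ with
$s=\theta/(1+\rho)$. This distribution has $Q_Y=\bar Q_Y$, and
$\delta(Q)\leq s^2\sigma^2$ because divergence is at most
$\chi^2$-divergence. By \eqref{eq:identity},
\[
 E(R)+\rho\varepsilon\leq E_\infty+(1+\rho)s^2\sigma^2-s\sigma^2
 =E_\infty-\frac{\theta(1-\theta)\sigma^2}{1+\rho}.
\]
This proves \eqref{eq:slack}. Together with part 1, it gives
$\rho\varepsilon\leq B\sqrt{2\varepsilon}$.

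For part 3, put $\Phi(Q')=B\sqrt{2\delta(Q')}-D(Q'_Y\Vert\bar Q_Y)$. By
\eqref{eq:pinsker}, it suffices to find $\Lambda$ with
$\Phi\leq\Lambda\eta$. Let $\pi=\frac12\min_b\bar Q_Y(b)$. For each $b$,
the deviations $Q'(a,b)-Q'_Y(b)/q$ sum to zero, so each has absolute value
at most $q\eta(Q')$. If $\min_bQ'_Y(b)\geq\pi$, the $\chi^2$ bound gives
$\delta(Q')\leq q^5\eta(Q')^2/\pi$, which is enough. It remains to
consider the compact set on which $\min_bQ'_Y(b)\leq\pi$ and
$\Phi(Q')\geq0$. On this set $\eta$ does not vanish, since $\eta(Q')=0$
would give $\delta(Q')=0$ and $\Phi(Q')<0$. Hence the continuous function
$\Phi/\eta$ is bounded there.
\end{IEEEproof}

The other two lemmas make precise the roles of small sets and of grids.

\begin{lemma}\label{lem:LW}
Let $g_1,\dots,g_K$ be linear maps on $\F_q^n$ whose kernels form a direct
sum $V$. Then \eqref{eq:hall} holds for every set $S$ of at most $K^K$
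points in a coset of $V$.
\end{lemma}

\begin{IEEEproof}
Identify the coset with the product of the $K$ kernels. Then
$\abs{g_k(S)}$ is the size of the projection of $S$ that deletes the $k$th
coordinate. For nonempty $S$, the Loomis-Whitney inequality \cite{LW}
states that the product of these $K$ sizes is at least $\abs{S}^{K-1}$. By
the inequality of arithmetic and geometric means, their sum is at least
$K\abs{S}^{1-1/K}\geq\abs{S}$.
\end{IEEEproof}

For $u\in\F_q$ and $\bv\in\F_q^n$, define
\[
 \gamma(u)\eqtri\sum_{a,b}\bar Q(a,b)\ell(a,b)\ell(a+u,b),\qquad
 \Gamma(\bv)\eqtri\frac1n\sum_{t=1}^n\gamma(v_t).
\]
Note that $\gamma(-u)=\gamma(u)$, that
$\abs{\gamma(u)}\leq\gamma(0)=\sigma^2$, and that $\sum_u\gamma(u)=0$.

\begin{lemma}\label{lem:grid}
Fix $K$ and let $m=(K+1)^K$. The following holds for all sufficiently
large $n$. If $g_1,\dots,g_K$ are linear maps on $\F_q^n$ whose kernels
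have dimension at least $2\sqrt n$, then there are distinct
$\bv_1,\dots,\bv_m\in\F_q^n$ such that
\begin{enumerate}
\item every translate of $\{\bv_1,\dots,\bv_m\}$ violates
\eqref{eq:hall}, and
\item $\Gamma(\bv_i-\bv_j)\geq-n^{-1/8}$ for all $i$ and $j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
On a subspace $V$, each coordinate is a linear functional. Call two
coordinates \emph{linked} if they are nonzero and proportional on $V$.
Start with $V=\ker g_k$. While some class of linked coordinates has more
than $\sqrt n$ members, replace $V$ by the hyperplane on which they
vanish. Each step creates more than $\sqrt n$ new zero coordinates, so
there are at most $\sqrt n$ steps. We obtain $V_k\subset\ker g_k$ of
dimension at least $\sqrt n$, on which every class has at most $\sqrt n$
members.

The same bound on classes holds on $V_J=\sum_{k\in J}V_k$ for every
nonempty $J$. Indeed, a coordinate that is nonzero on $V_J$ is nonzero on
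some $V_k$ with $k\in J$, and every coordinate linked to it on $V_J$ is
linked to it on $V_k$.

Let $\bv$ be uniform on $V_J$. A zero coordinate contributes
$\gamma(0)>0$ to $n\Gamma(\bv)$. A nonzero coordinate is uniform and
contributes a term of mean zero. Two nonzero coordinates that are not
linked are independent. So $\Gamma(\bv)$ has nonnegative mean and variance
at most $\sigma^4/\sqrt n$. Chebyshev's inequality gives
\begin{equation}
 \Pr\{\bv=\bm0\text{ or }\Gamma(\bv)<-n^{-1/8}\}
 \leq q^{-\sqrt n}+\sigma^4n^{-1/4}.
\label{eq:cheb}
\end{equation}

Now draw $\bc_{k,0},\dots,\bc_{k,K}$ uniformly from $V_k$ for each $k$,
all independently, and form the $m$ sums $\sum_k\bc_{k,j_k}$ with
$j_1,\dots,j_K\in\{0,\dots,K\}$. The difference of two of them is uniform
on some $V_J$. By \eqref{eq:cheb} and the union bound, for large $n$ there
is an outcome in which the sums are distinct and satisfy property 2. On a
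translate of this set, the value of $g_k$ does not depend on $j_k$. So the
left side of \eqref{eq:hall} is at most $K(K+1)^{K-1}<m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the:linear}, part 1]
We may assume that $K\varepsilon<\log q$. Otherwise, use only $K'$
different codes, where $K'$ is the largest integer with
$K'\varepsilon<\log q$. Once $C$ is fixed, a small enough $\varepsilon_0$
ensures that $(K')^{K'}\sqrt\varepsilon\geq C$. Put $m=K^K$.

\emph{The code.} Let $d=\lceil n\varepsilon/\log q\rceil$ and
$U=(\F_q^d)^K$. Call two vectors of $U$ \emph{adjacent} if they differ in
exactly one of the $K$ blocks. Let $G$ be an $n\times Kd$ matrix over
$\F_q$. Call $(\x,\y)$ \emph{bad} if the connected component of $\bm0$ in
\begin{equation}
 \{\bu\in U:H(\x+G\bu|\y)\leq H(\x|\y)\}
\label{eq:level}
\end{equation}
has more than $m$ elements.

Suppose that $G$ is injective. Let $V_k$ be the image of the $k$th block,
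and let $g_k\colon\F_q^n\to\F_q^{n-d}$ be linear with kernel $V_k$. Note
that $(n-d)\log q\leq nR$. Let $S_{\y}$ be the set of $\x$ such that
$(\x,\y)$ is not bad. Join two elements of $S_{\y}$ when their difference
lies in some $V_k$. In a component of this graph, choose $\x$ with the
largest $H(\x|\y)$. The whole component is then the image of a connected
subset of \eqref{eq:level} containing $\bm0$, so it has at most $m$
elements. Lemma \ref{lem:LW} applies to its subsets. Different components
have disjoint images under each $g_k$, so \eqref{eq:hall} holds for all
subsets of $S_{\y}$. By Lemma \ref{lem:hall}, there are decoders for which
decoder 1 errs only on bad pairs.

Draw the entries of $G$ independently and uniformly. It is injective with
probability at least $1-q^{Kd-n}\to1$. By Markov's inequality, for large
$n$ there is an injective $G$ such that, for every joint type, the number
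of bad pairs of that type is at most $4T_n$ times its expectation. This
choice does not involve $P$. It is therefore enough to prove that,
uniformly over pairs $(\x,\y)$ and with $Q=Q_{\x\y}$,
\begin{equation}
 e^{-nD(Q\Vert P)}\Pr\nolimits_G\{(\x,\y)\text{ is bad}\}
 \leq e^{-nE(R)+o(n)}.
\label{eq:goal}
\end{equation}

\emph{Witnesses.} If $(\x,\y)$ is bad, then \eqref{eq:level} contains
distinct nonzero vectors $\bu_1,\dots,\bu_m$, each adjacent to $\bm0$ or
to an earlier one. Call such a list a \emph{witness}. Its \emph{basis}
consists of those $\bu_i$ that are not in the span of their predecessors.
Each basis vector is the sum of a vector in the span of the earlier basis
vectors and a vector supported on one block. So there are
$O(q^{dj})=O(e^{nj\varepsilon})$ possibilities for the first $j$ basis
vectors. Given the whole basis, there are $O(1)$ possibilities for the
list. The implied constants depend only on $q$ and $K$.

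Let $\rho$ be as in Lemma \ref{lem:estimates}. We divide the witnesses
according to their rank, as is done in the study of list decoding of
random linear codes \cite{GHK}.

\emph{Rank greater than $\rho$.} Let $r=\lfloor\rho\rfloor+1$. The images
under $G$ of the first $r$ basis vectors are independent and uniform. By
\eqref{eq:count}, each of these vectors lies in \eqref{eq:level} with
probability at most $T_ne^{-n\delta(Q)}$. The probability that there is a
witness of this kind is at most
\[
 e^{o(n)}\min\{1,e^{-nr(\delta(Q)-\varepsilon)}\}
 \leq e^{-n\rho(\delta(Q)-\varepsilon)+o(n)}.
\]
By \eqref{eq:support}, this contribution satisfies \eqref{eq:goal}.

\emph{Rank at most $\rho$.} There are $O(e^{n\rho\varepsilon})$ possible
lists. Fix one, and put $\x_i=\x+G\bu_i$. If it is a witness, part 3 of
Lemma \ref{lem:estimates} gives
$\Lambda\eta(Q_{\x_i\y})\geq E_\infty-D(Q\Vert P)$ for all $i$. At least
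$m/(q-1)$ of the $\bu_i$ are pairwise non-proportional. Among their
indices there is a set $I$ of size $m'=\lceil m/q^3\rceil$ for which the
maximum defining $\eta(Q_{\x_i\y})$ is attained at the same $(a,b)$.
Consequently,
\begin{equation}
 \Lambda\sum_{t=1}^nZ_t\geq n\bigl(E_\infty-D(Q\Vert P)\bigr),\qquad
 Z_t\eqtri\frac{\bm1\{y_t=b\}}{m'}\sum_{i\in I}
 \Bigl(\bm1\{x_{i,t}=a\}-\frac1q\Bigr).
\label{eq:Z}
\end{equation}
There are $O(1)$ choices of $I$, $a$ and $b$; fix one. The $Z_t$ are
independent, since they depend on different rows of $G$. For each $t$, the
letters $x_{i,t}$, $i\in I$, are uniform and pairwise independent. So
$Z_t$ has mean zero and variance at most $1/m'$. Since
$e^{\Lambda z}\leq1+\Lambda z+e^\Lambda z^2$ for $\abs z\leq1$, the
expectation of $e^{\Lambda Z_t}$ is at most $\exp\{e^\Lambda/m'\}$. By
Markov's inequality, \eqref{eq:Z} has probability at most
$\exp\{-n(E_\infty-D(Q\Vert P)-e^\Lambda/m')\}$. The contribution of these
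witnesses to the left side of \eqref{eq:goal} is thus at most
\[
 \exp\left\{-n\left(E_\infty-\frac{q^3e^\Lambda}{m}-\rho\varepsilon
 \right)+o(n)\right\}.
\]
By \eqref{eq:slack}, this satisfies \eqref{eq:goal} when
$m\geq q^3e^\Lambda(1+\rho)/c_0$. As
$1+\rho\leq(1+B\sqrt2)/\sqrt\varepsilon$, it suffices that
\[
 K^K\sqrt\varepsilon\geq q^3e^\Lambda(1+B\sqrt2)/c_0.
\]
Let $C$ be the larger of the right sides obtained for the two decoders.
The claim follows from \eqref{eq:min}.
\end{IEEEproof}

The converse is a zero-rate argument in the spirit of
\cite{SGB,Blinovsky}, with the grid of Lemma \ref{lem:grid} in place of a
list of codewords.

\begin{IEEEproof}[Proof of Theorem \ref{the:linear}, part 2]
Consider a sequence of linear $K$-choice sum codes of rate $R<\log q$. The
kernels of the $g_k^{(1)}$ have dimension at least a constant times $n$
for large $n$. Take $m=(K+1)^K$ and $\bv_1,\dots,\bv_m$ from Lemma
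\ref{lem:grid}. By Lemma \ref{lem:hall}, for every $(\x,\y)$, decoder 1
errs on at least one of the pairs $(\x+\bv_i,\y)$. We construct a
distribution on $(\x,\y)$ under which all $m$ of these pairs are
relatively likely for the source.

Let $\Gamma_{ij}=\Gamma(\bv_i-\bv_j)$. Choose a probability vector
$(w_i)$ that minimizes $W=\sum_{i,j}w_iw_j\Gamma_{ij}$. Lemma
\ref{lem:grid} and the first-order condition at the minimum give
\begin{equation}
 W\geq\frac{\sigma^2}{m}-n^{-1/8},\qquad
 \sum_j\Gamma_{ij}w_j\geq W\quad\text{for every }i.
\label{eq:W}
\end{equation}
Define
\[
 h_t(a,b)\eqtri\sum_jw_j\ell(a+v_{j,t},b),\qquad
 \mu(\x,\y)\eqtri\prod_{t=1}^n
 \bar Q(x_t,y_t)\bigl(1+\theta h_t(x_t,y_t)\bigr).
\]
Since $\abs{\theta h_t}\leq1/2$ and $\sum_ah_t(a,b)=0$, this is a product
probability distribution. By \eqref{eq:tilt},
\[
 \log\frac{P^n(\x+\bv_i,\y)}{\mu(\x,\y)}
 =-nE_\infty+\sum_t\ell(x_t+v_{i,t},y_t)
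 -\sum_t\log\bigl(1+\theta h_t(x_t,y_t)\bigr).
\]
Under $\mu$, the first sum has mean
$n\theta\sum_j\Gamma_{ij}w_j\geq n\theta W$. The second has mean at most
$n\theta^2W$, because $\log(1+z)\leq z$. The terms are bounded and are
independent for different $t$. By \eqref{eq:W} and Chebyshev's inequality,
on a set of $\mu$-probability at least $1/2$ we have
\[
 P^n(\x+\bv_i,\y)\geq\mu(\x,\y)\exp\{-n(E_\infty-c_0/m)-o(n)\}
 \quad\text{for all }i.
\]
For some $i$, the part of this set on which decoder 1 errs at
$(\x+\bv_i,\y)$ has $\mu$-probability at least $1/(2m)$. Summing over that
part and using $m\leq eK^K$, we obtain
\begin{equation}
 \limsup_{n\to\infty}-\frac1n\log p_n\leq E_\infty-\frac{c_0}{eK^K}.
\label{eq:ceiling}
\end{equation}
If $K^K\sqrt\varepsilon\leq c_0/(2eB)$, the right side is strictly less
than $E^{(1)}(R)$ by part 1 of Lemma \ref{lem:estimates}. Let $c$ be the
smaller of the constants $c_0/(2eB)$ for the two decoders. Then the left
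side of \eqref{eq:ceiling} is less than both $E^{(1)}(R)$ and
$E^{(2)}(R)$, and \eqref{eq:min} completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{the:triangle}}\label{app:triangle}
By symmetry it suffices to consider decoder 1. Write $\kappa=\kappa(K)$
and $I=\{t:Y_t=1\}$. Each position belongs to $I$ independently with
probability $2/3$. Given $I$, the sequence $X^n$ equals $1$ outside $I$
and is uniform on $I$. A distribution $Q$ with $Q(0,0)=0$ has
$H_Q(X|Y)\leq Q_Y(1)\log2$ and $D(Q\Vert P)\geq d(Q_Y(1)\Vert2/3)$, with
equality in both when $Q(0,1)=Q(1,1)$. Hence
\[
 E^*(R)=d(\tau\Vert2/3).
\]
Put $\rho=\log_2\frac{\tau}{2(1-\tau)}>0$. The derivative of
$d(\cdot\Vert2/3)$ at $\tau$ is $\rho\log2$, and \eqref{eq:threshold} is
equivalent to $\rho\leq\kappa$.

For linear encoders $g_1,\dots,g_K$, let $d_k(I)$ be the dimension of the
space of vectors in $\ker g_k$ supported in $I$. On the $2^{\abs I}$
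possible values of $X^n$, the map $g_k$ is $2^{d_k(I)}$-to-one. If
$\sum_k2^{-d_k(I)}\geq1$, then \eqref{eq:hall} holds for every set of
these values, and suitable decoders make no error. Otherwise, for any
decoders, the conditional error probability is at least
$1-\sum_k2^{-d_k(I)}$.

\begin{IEEEproof}[Direct part]
Let $\rho\leq\kappa$ and $l=\lfloor\tau n\rfloor$. Draw $K$ independent
uniform $l\times n$ binary matrices. Counting linearly independent
$j$-tuples supported in $I$ gives
$\Pr\{d_k(I)\geq j\}\leq2^{j(\abs I-l)}$. An error requires
$\sum_kd_k(I)\geq\kappa$. In that case there are nonnegative integers
$j_k\leq d_k(I)$ with sum $\kappa$, and there are at most $K^\kappa$
possible lists $(j_k)$. For a given $I$, this event has probability at
most
\[
 K^\kappa\min\{1,2^{\kappa(\abs I-l)}\}\leq K^\kappa2^{\rho(\abs I-l)}.
\]
Averaging over $I$ bounds the expected error probability by
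\[
 K^\kappa2^{-\rho l}\left(\frac{1+2^{\rho+1}}{3}\right)^n
 \leq K^\kappa2^\rho\exp\{-nd(\tau\Vert2/3)\}.
\]
Some choice of matrices does at least as well as the average.
\end{IEEEproof}

\begin{IEEEproof}[Converse part]
Let $\rho>\kappa$, and consider a sequence of codes of rate $R$. We show
that, for every small $\alpha>0$,
\begin{equation}
 \limsup_{n\to\infty}-\frac1n\log p_n
 \leq d(\tau-\alpha\Vert2/3)-\alpha\log(2^{-\kappa}-2\alpha/\tau).
\label{eq:tri-converse}
\end{equation}
At $\alpha=0$ the right side equals $E^*(R)$ and has derivative
$(\kappa-\rho)\log2<0$. So \eqref{eq:tri-converse} excludes optimality.

Let $N=\lceil\max\{\log_2\abs{\cZ},\tau n\}+\sqrt n\rceil$ and
$s=\lfloor\alpha n\rfloor$. Then $N/n\to\tau$, and the event $\abs I=N-s$
has probability $\exp\{-nd(\tau-\alpha\Vert2/3)+o(n)\}$. Given this event,
we can generate $I$ as $J\setminus L$, where $J$ is a uniform set of $N$
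positions and $L$ is a uniform subset of $J$ of size $s$. If a subset of
$J$ has size at least $\beta N>s$, it contains $L$ with probability at
least
\begin{equation}
 (\beta-s/N)^s.
\label{eq:subset}
\end{equation}

\emph{Linear codes.} We use Plotkin's averaging argument. Let
$d_1,\dots,d_K$ attain the minimum in the definition of $\kappa$. For
every $J$ we have $d_k(J)\geq\sqrt n$. For each $k$, draw $d_k$
independent uniform vectors from the part of $\ker g_k$ supported in $J$.
With probability $1-o(1)$, each of these $K$ lists is linearly
independent. Each position of $J$ is zero in all $\kappa$ vectors with
probability at least $2^{-\kappa}$. Hence there is an outcome with
linearly independent lists whose common zeros in $J$ number at least
$(2^{-\kappa}-o(1))N$.

If $L$ lies among these zeros, then $d_k(I)\geq d_k$ for all $k$. The
conditional error probability is then at least the positive constant
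$1-\sum_k2^{-d_k}$. Now \eqref{eq:subset} gives \eqref{eq:tri-converse}.

\emph{One arbitrary code.} Here $\kappa=1$, and we use the counting behind
the Johnson bound. Fix a small $\xi>0$ and put $\beta=(1/2-\xi)^2-\xi$.
Given $J$, consider the $2^N$ sequences that equal $1$ outside $J$. Call
two of them \emph{partners} if they are distinct, have the same codeword,
and have at least $\beta N$ common ones in $J$.

Suppose that $r$ sequences with the same codeword have no partner, and
that each has at least $(1/2-\xi)N$ ones in $J$. Let $r_t$ of them equal
$1$ at position $t$. By the Cauchy-Schwarz inequality,
\[
 r^2(1/2-\xi)^2N\leq\sum_{t\in J}r_t^2\leq rN+r^2\beta N,
\]
so $r\leq1/\xi$. There are at most $2^{N-\sqrt n}$ codewords, and only
$o(2^N)$ sequences have fewer than $(1/2-\xi)N$ ones in $J$. Thus all but
$o(2^N)$ sequences have a partner. Fix one partner for each.

Given $J$, draw $\x$ uniformly from the $2^N$ sequences, independently of
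$L$. The event that $\x$ equals $1$ on $L$ has probability $2^{-s}$.
Conditioned on it, $(I,\x)$ has the distribution of $(I,X^n)$ given
$\abs I=N-s$. By \eqref{eq:subset}, the conditional probability that $\x$
has a partner which also equals $1$ on $L$ is at least
$(1-o(1))2^s(\beta-s/N)^s$. In that case $\x$ shares its codeword with
another sequence that is possible given $I$. For each $I$, at least half
of the sequences with this property are decoded incorrectly. Letting
$n\to\infty$ and then $\xi\to0$ gives \eqref{eq:tri-converse}.
\end{IEEEproof}

\end{document}
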